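\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Chalker's ansatz to second order at strong fractality: a proof by counting walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kravtsov, Ossipov, Yevtushenko and Cuevas found that Chalker's dynamical
scaling holds through second order in the bandwidth $b$ for the unitary
critical random matrix ensemble at the band center. We give an elementary
proof. The logarithm of the return probability is expanded in $b$ at fixed
matrix size $N$ and scaled time $\tau$. Each of its first two coefficients
equals a constant times $\ln\min(\tau,N)$ up to a bounded term, and has the
same limiting logarithmic slope in $\tau$ as in $N$. The proof counts closed
walks on a triangle and needs neither supersymmetry nor a regulator. It also
gives the $b^2$ term of the fractal dimension $d_2$ in closed form. As in the
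original work, the results concern the coefficients of the expansion, not its
sum at fixed $b$.
\end{abstract}

\maketitle

Disorder can localize a quantum particle \cite{Anderson}, and at the threshold
of localization its eigenstates are multifractal \cite{Wegner,EM}. In a
$d$-dimensional sample of size $L$ a critical state has
$\sum_{\bf r}\langle|\psi_n({\bf r})|^4\rangle\propto L^{-d_2}$ with
$0<d_2<d$. The fractality is called strong when $d_2\ll d$.

A local interaction probes the overlap of two different states. Chalker and
Daniell \cite{CD,Chalker} proposed that this overlap is governed by the same
dimension:
\begin{equation}\label{ansatz}
\sum_{\bf r}\sum_{n,m}\big\langle|\psi_n({\bf r})|^2|\psi_m({\bf r})|^2\,
\delta(E_n-E_m-\omega)\big\rangle\propto\omega^{-\mu},\qquad \mu=1-d_2/d .
\end{equation}
The ansatz is least obvious at strong fractality, where it requires very sparse
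states to occupy the same sites.

The standard test case is the critical power-law ensemble \cite{MFD}, whose
fractality is strong when its bandwidth $b$ is small. One can then expand in
the number of resonant sites, following an idea of Levitov \cite{Levitov}.
Mirlin and Evers found $d_2$ to first order \cite{ME}. A systematic virial
expansion was built for spectral statistics from the Trotter formula and graph
colorings \cite{YK,KYC}, and for eigenfunctions from supersymmetry \cite{YO}.
With the latter, Kravtsov, Ossipov, Yevtushenko and Cuevas verified
Eq.~(\ref{ansatz}) to order $b^2$ \cite{KOYC}; the details appeared in
Ref.~\cite{KOY}. That derivation, the only one we know, obtains the three-site
term from superintegrals. It then passes to the continuum, shifts the decay
exponent of the hopping by $\epsilon$, and extracts the answer from canceling
poles in $\epsilon$. One integral is evaluated numerically, and
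Ref.~\cite{KOY} cautions that the outcome might depend on the regularization.

In this Letter we prove the result directly for the lattice model. The proof
rests on three observations. The three-site term is a count of closed walks,
which classical identities evaluate. Once products of two-site terms are
subtracted, its time derivative is a bounded integrable function of the
distances, so both exponents are limits of Riemann sums for one integral. In
polar coordinates this integral is elementary. From
Refs.~\cite{KYC,KOYC,KOY} we keep the formulation through the return
probability, the symmetrization over the initial site, and the contour integral
for $1/\Gamma$ with the accompanying rotation of variables.

Let $H$ be an $N\times N$ Hermitian matrix with independent centered Gaussian
entries, circular complex above the diagonal, with variances
\begin{equation}\label{model}
\langle|H_{ac}|^2\rangle=\frac{g^2}{b^2+(a-c)^2},\qquad g=\frac b{\sqrt2}.
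\end{equation}
The return probability is the Fourier transform of the correlator
(\ref{ansatz}). As in Ref.~\cite{KOY}, the mean energy is fixed at the band
center and the initial site $o$ is averaged over:
\begin{equation}\label{P}
P_N(t)=\frac{\sqrt\pi}N\sum_{o=1}^N\sum_{n,m}\Big\langle|\psi_n(o)|^2|\psi_m(o)|^2\,
\delta\Big(\frac{E_n+E_m}2\Big)e^{-i(E_n-E_m)t}\Big\rangle .
\end{equation}
The prefactor makes $P_N=1$ in the absence of hopping. Chalker's ansatz says
that the laws $P_\infty(t)\propto t^{\mu-1}$ and
$P_N(\infty)\propto N^{-d_2}$ have equal exponents.

We shall prove that, as $b\to0$ at fixed $N$ and $\tau=gt>0$,
\begin{equation}\label{expansion}
\ln P_N(t)=gL_1(\tau,N)+g^2L_2(\tau,N)+o(g^2),
\end{equation}
and that the coefficients $L_m$, $m=1,2$, have the following properties.

\noindent(i) Uniformly in $\tau,N\ge1$,
$L_m=-\gamma_m\ln\min(\tau,N)+O(1)$. In particular, no squared logarithm
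survives in $L_2$.

\noindent(ii) The two logarithmic slopes exist and agree:
\begin{equation}\label{slopes}
\lim_{\tau\to\infty}\tau\,\partial_\tau L_m(\tau,\infty)
=\lim_{N\to\infty}N\,[L_m(\infty,N+1)-L_m(\infty,N)]=-\gamma_m .
\end{equation}

\noindent(iii) Their values are
\begin{equation}\label{gamma}
\gamma_1=\pi,\qquad
\gamma_2=\pi^2\Big[5-\frac{28}{3\sqrt3}+2\ln(2+\sqrt3)-3\ln2\Big].
\end{equation}
This is the meaning of $d_2=1-\mu=\gamma_1g+\gamma_2g^2+\dots$, both here and
in Refs.~\cite{KOYC,KOY}: the limits are taken in the coefficients. We do not
claim that the remainder in Eq.~(\ref{expansion}) is uniform in $\tau$ and $N$.

We first write $P_N$ as a sum over walks. The Fourier representation of the
delta function gives
\begin{equation}
P_N(t)=\frac1N\sum_o\int\frac{du}{2\sqrt\pi}\,
\big\langle(e^{-iH(t+u/2)})_{oo}\,(e^{iH(t-u/2)})_{oo}\big\rangle .
\end{equation}
The trace of $H$ is independent of its traceless part, and averaging over the
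trace bounds the integrand by $e^{-u^2/4N}$. We may therefore restrict to
$|u|<2t$, with an error exponentially small in $1/g^2$.

Expand both exponentials in Dyson series in the off-diagonal entries. A term is
a pair of closed walks from $o$, with a factor $-iH_{ac}$ for each step of the
first walk and $iH_{ac}$ for each step of the second. Its average vanishes
unless the two walks together cross every edge $e$ equally often in both
directions, say $k_e$ times. In that case the edge gives $k_e!\,v_e^{k_e}$,
where $v_e$ is its variance. Put $K=\sum_ek_e$.

If a walk makes $\nu$ stays at a site, counting the initial and final stays,
their total duration $\ell$ has weight $\ell^{\nu-1}d\ell/\Gamma(\nu)$. For
$\nu=0$ the duration is zero. Averaging over the diagonal entry of the site
gives $e^{-(\ell-\ell')^2/4}$, where primes refer to the second walk. In terms
of $\sigma=(\ell+\ell')/2$, the time factor of the pair is thus
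$1/(2\sqrt\pi)$ times a convolution, evaluated at $t$, of one function for each
visited site:
\begin{equation}
w_{\nu\nu'}(\sigma)=\int_{-2\sigma}^{2\sigma}\!du\,e^{-u^2/4}\,
\frac{(\sigma+\frac u2)^{\nu-1}(\sigma-\frac u2)^{\nu'-1}}{\Gamma(\nu)\Gamma(\nu')},
\qquad
w_{\nu0}=w_{0\nu}=2e^{-\sigma^2}\frac{(2\sigma)^{\nu-1}}{\Gamma(\nu)}.
\end{equation}
The function $w_{10}$ has integral $\sqrt\pi$, and on the scale $t\to\infty$ it
acts as a point mass at zero. For $n=\nu+\nu'-2\ge0$, with $C$ denoting a
constant,
\begin{equation}\label{w}
w_{\nu\nu'}(\sigma)\le C^{n+1}\frac{\sigma^n}{n!},\qquad
\lim_{\sigma\to\infty}\frac{w_{\nu\nu'}(\sigma)}{\sigma^n}
=\frac{2\sqrt\pi}{\Gamma(\nu)\Gamma(\nu')}.
\end{equation}
The limit is zero if $\nu\nu'=0$.

For a nontrivial pair that visits $\kappa$ sites, the time factor is therefore
at most $C^Kt^{2K-\kappa+1}/(2K-\kappa+1)!$. The edges give at most
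$K!\,g^{2K}$, and there are at most $(2K+1)N^{2K}$ pairs. The sum of these
bounds over $K$ converges. Hence the pairs on $\kappa$ sites contribute
$O(g^{\kappa-1})$, and their leading order can be computed term by term. Only
two and three sites matter in Eq.~(\ref{expansion}).

We begin with two sites at distance $r$. The pairs confined to them sum to the
return probability of a $2\times2$ matrix. Let $h$ be its off-diagonal entry,
$v=\langle|h|^2\rangle$, $\Delta$ the difference of its diagonal entries, and
$\Omega^2=\Delta^2+4|h|^2$. Diagonalization turns Eq.~(\ref{P}) into the
$h$-average of
\begin{multline}
\int\frac{d\Delta}{\sqrt\pi}\,e^{-\Delta^2/2}
\Big[e^{-\Omega^2/2}\Big(1-\frac{2|h|^2}{\Omega^2}\Big)+\frac{2|h|^2}{\Omega^2}\cos\Omega t\Big]\\
=e^{-2|h|^2}-\frac{2|h|^2}{\sqrt\pi}\int d\Delta\,
\Big[\frac{1-\cos\Omega t}{\Omega^2}-\frac{1-e^{-\Delta^2-2|h|^2}}{\Omega^2}
+\frac{1-e^{-\Delta^2/2}}{\Omega^2}\cos\Omega t\Big].
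\end{multline}
The last two fractions are bounded by $\min(1,\Delta^{-2})$. Let $g\to0$ at
fixed $h/g$. The integral of the middle fraction tends to $2\sqrt\pi$. The
integral of the last term tends to zero by the Riemann--Lebesgue lemma, because
$(\Omega-|\Delta|)t\to0$. The first fraction integrates to
$\pi\int_0^tJ_0(2|h|t')\,dt'$, and
$\langle|h|^2J_0(2|h|t)\rangle=v(1-vt^2)e^{-vt^2}$. The two-site probability is
thus $1+g\,p(\tau,r)+2g^2/r^2+o(g^2)$, where
\begin{equation}\label{p}
p(\tau,r)=-\frac{f(\tau/r)}r
=2\sqrt\pi\sum_{k\ge1}\frac{(-1)^kk^2}{k!\,(2k-1)}\frac{\tau^{2k-1}}{r^{2k}},
\qquad f(z)=2\sqrt\pi\int_0^z(1-u^2)e^{-u^2}du .
\end{equation}
Note that $f(\infty)=\pi/2$.

One estimate handles the sum over positions at both orders. Let $m=1$ or $2$,
and let $G$ be a $C^1$ function on $(0,\infty)^m$ with
\begin{equation}\label{bound}
|G(x)|+|\nabla G(x)|\le C\prod_i(1+x_i)^{-2}.
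\end{equation}
With $|x|=\sum_ix_i$, $z_+=\max(z,0)$ and sums over positive integers, define
\begin{equation}\label{S}
S_G(\tau,N)=\int_0^\tau\frac{d\lambda}\lambda\,R(\lambda,N),\qquad
R(\lambda,N)=\lambda^{-m}\sum_x\Big(1-\frac{|x|}N\Big)_+G(x/\lambda).
\end{equation}
\emph{Then $S_G$ has properties (i) and (ii), with $-\gamma_m$ replaced by
$\int G$.}

Indeed, $R=O(\lambda)$ for $\lambda\le1$ and $R=O(N/\lambda)$ for
$\lambda\ge N$. The weight in $R$ differs from $1$ by at most $(|x|/N)^{1/2}$,
and $\lambda^{-m}\sum_x|x/\lambda|^{1/2}|G(x/\lambda)|\le C$ for all
$\lambda$. Comparison of the Riemann sum with its integral therefore gives
\begin{equation}
R(\lambda,N)=\int G+O\big(\lambda^{-1}+\sqrt{\lambda/N}\big),\qquad1\le\lambda\le N .
\end{equation}
This proves (i) and the first limit in (ii). For the second limit, substitute
$\lambda=Nu$:
\begin{equation}
(N+1)[S_G(\infty,N+1)-S_G(\infty,N)]
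=\int_0^\infty\!\frac{du}{(Nu)^m}\sum_{|x|\le N}\frac{|x|}{Nu}\,G\Big(\frac x{Nu}\Big).
\end{equation}
The integrand is at most $C\min(u^{-1/2},u^{-m-1})$ in absolute value. By
dominated convergence the limit is
$\int_0^\infty du\int_{|y|<1/u}|y|\,G(y)\,dy=\int G$, as claimed.

At first order, $L_1=2\sum_r(1-r/N)_+\,p(\tau,r)=S_{G_1}$ with
$G_1(x)=-2x^{-2}f'(1/x)$. This function obeys Eq.~(\ref{bound}), and
$\int G_1=-2f(\infty)=-\pi$. Thus (i)--(iii) hold for $m=1$.

We turn to second order. Label the sites of a triple by $i=1,2,3$. Let the edge
opposite to site $i$ have length $r_i$ and be crossed $k_i$ times in each
direction, with at least two $k_i$ nonzero. The two walks together leave site
$i$ exactly $D_i=K-k_i$ times. Write $e_2=e_2(k)=k_1k_2+k_2k_3+k_3k_1$ and
$e_3=k_1k_2k_3$. We claim that these pairs of walks contribute
$g^2a_o(k)\,\tau^{2K-2}\prod_ir_i^{-2k_i}$ to leading order, where
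\begin{equation}\label{a}
a_o(k)=\pi(-1)^K\frac{(K-2)!}{(2K-2)!}\,D_o(D_o-1)\,(2e_3-e_2)
\prod_i\frac1{2k_i-1}\binom{2k_i}{k_i}.
\end{equation}
This is the series that Refs.~\cite{YO,KOY} obtain by supersymmetry. We derive
it by counting.

Suppose first that $D_i\ge2$ at both sites other than $o$. By Eq.~(\ref{w}),
only pairs in which each walk visits all three sites survive. Let the first
walk cross edge $i$ in the two directions around the triangle
$n_i^\pm=\frac12(k_i+\xi_i\pm j)$ times. Its circulation $j$ is the same on all
edges, and its length has the parity of $j$. The second walk has parameters
$-\xi_i$ and $-j$, and the imaginary units multiply to $(-1)^{K+j}$.

The BEST theorem \cite{BEST} applies to a connected directed multigraph whose
in-degree and out-degree at each vertex $a$ both equal $n_a$. It states that
there are $T\prod_a(n_a-1)!$ Eulerian circuits with a prescribed first arc,
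where $T$ counts the spanning trees directed toward a fixed vertex. (It is
applied in a similar way to occupation times of Markov chains in
Refs.~\cite{Polettini,HKST}.) Our walks may start with any arc leaving $o$, and
they do not distinguish parallel arcs. The number of first walks is therefore
\begin{equation}
\frac{T\prod_i\Gamma(\nu_i)}{\prod_in_i^+!\,n_i^-!},\qquad
T=n_1^+n_2^++n_2^+n_3^-+n_3^-n_1^-=\tfrac14\big[e_2(k+\xi)+j^2\big].
\end{equation}
For the second walk $T'=\frac14[e_2(k-\xi)+j^2]$. The gamma functions cancel
those in Eq.~(\ref{w}). Convolving the remaining powers $\sigma^{D_o}$ and
$\sigma^{D_i-2}$, $i\ne o$, we obtain
\begin{equation}\label{count}
a_o(k)=4\pi(-1)^K\frac{D_o!\prod_{i\ne o}(D_i-2)!}{(2K-2)!\,\prod_ik_i!}
\sum_{j,\xi}(-1)^j\,TT'\prod_i\binom{k_i}{n_i^+}\binom{k_i}{n_i^-}.
\end{equation}
Connectivity need not be imposed in the sum, since $TT'=0$ when a walk misses a
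site.

At fixed $j$, the weight $\binom{k_i}{n_i^+}\binom{k_i}{n_i^-}$ is
$\binom{2k_i}{k_i+j}$ times a hypergeometric distribution. Under these
distributions the $\xi_i$ are independent, with mean zero and variance
$\eta_i/(2k_i-1)$, where $\eta_i=k_i^2-j^2$. Since
$e_2+j^2=D_2D_3-\eta_1=D_1D_3-\eta_2$, the mean of $16TT'$ is
\begin{equation}
(D_2D_3-\eta_1)(D_1D_3-\eta_2)-\sum_i\frac{D_i^2\eta_i}{2k_i-1}
+\sum_{i<l}\frac{\eta_i\eta_l}{(2k_i-1)(2k_l-1)}.
\end{equation}
The sum over $j$ follows from Dixon's identity \cite{GKP}, valid for
nonnegative integers $k_i$:
\begin{equation}
{\cal D}\equiv\sum_j(-1)^j\prod_i\binom{2k_i}{k_i+j}=K!\prod_i\frac{(2k_i)!}{k_i!\,D_i!}.
\end{equation}
We have $(k^2-j^2)\binom{2k}{k+j}=2k(2k-1)\binom{2k-2}{k-1+j}$. Hence inserting
$\eta_1$ multiplies ${\cal D}$ by $k_1D_2D_3/K$, and inserting $\eta_1\eta_2$
multiplies it by $k_1k_2D_1D_2D_3(D_3-1)/[K(K-1)]$. The sum in
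Eq.~(\ref{count}) is then ${\cal D}D_1D_2D_3B/[16K(K-1)]$, where, with
$\rho_i=k_i/(2k_i-1)$,
\begin{equation}\label{B}
B=(K-1)\,e_2(k-\rho)-e_3-\sum_{\rm cyc}\rho_1\rho_2k_3
=4(2e_3-e_2)\prod_i\frac{D_i-1}{2k_i-1}.
\end{equation}
To check the last equality, multiply by $\prod_i(2k_i-1)$. The first term
becomes $4(K-1)[(2e_3-e_2)(e_2-K+1)+e_3]$, and the others become
$-4e_3(2e_3-e_2+K-1)$. Now use $\prod_i(D_i-1)=(K-1)(e_2-K+1)-e_3$.
Substitution in Eq.~(\ref{count}) gives Eq.~(\ref{a}).

In the remaining case the multiplicities are $(k,1,0)$ in some order, and a
site other than $o$ is visited once, on a two-step detour from a site $c$.
Inserting this detour in all possible ways into a two-site pair multiplies its
weight by $-\sqrt\pi\,v(\ell_c+\ell_c')=-2\sqrt\pi\,v\sigma_c$, where $v$ is
the variance of the new edge. For $k\ge2$ the two-site time weight is
proportional to $\sigma_o^k(t-\sigma_o)^{k-2}$, and for $k=1$ it is
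concentrated at $\sigma_o=t$. So $\sigma_c$ has mean $t(k\pm1)/(2k)$, with the
upper sign for $c=o$. The series (\ref{p}) then gives
$a_o=2\pi(-1)^{k+1}k(k\pm1)/[k!\,(2k-1)]$, which is again Eq.~(\ref{a}).

Next we sum the series. Let $g^2q(\tau;r)$ be the contribution of the triple,
summed over its three initial sites, and let
$G_\triangle(r)=\partial_\tau q|_{\tau=1}$. Put $\Pi=r_1r_2r_3$ and
$W=\prod_i\sqrt{1+r_i^2}$. A hat will mean that $k_i$ is replaced by
$\hat k_i=-\frac12r_i\partial_{r_i}$. For $r_i>1$ the binomial series gives
\begin{equation}\label{Phi}
\Phi\equiv\sum_k(e_2-2e_3)\prod_i\binom{1/2}{k_i}r_i^{-2k_i}
=(\hat e_2-2\hat e_3)\frac W\Pi=\frac{2+\sum_ir_i^2}{4\Pi W}.
\end{equation}
In Eq.~(\ref{a}) we use $\sum_oD_o(D_o-1)=2[K(K-1)-e_2]$ and
\[
\frac{(-1)^k}{2k-1}\binom{2k}k=-4^k\binom{1/2}k,\qquad
\frac{4^{K-1}(K-1)!}{\sqrt\pi\,(2K-2)!}=\frac1{\Gamma(K-\frac12)}
=\int_{\cal C}\frac{d\alpha}{2\pi i}\,e^\alpha\alpha^{1/2-K}.
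\]
The Hankel contour ${\cal C}$ consists of the rays $\arg\alpha=\pm3\pi/4$,
$|\alpha|\ge1$, joined by the unit arc through $\alpha=1$. The result is
\begin{equation}\label{hankel}
G_\triangle(r)=8\pi^{3/2}\int_{\cal C}\frac{d\alpha}{2\pi i}\,
e^\alpha\sqrt\alpha\,F(\sqrt\alpha\,r),\qquad
F=2[\hat K(\hat K-1)-\hat e_2]\Phi .
\end{equation}
It holds term by term for $r_i>1$, and by analyticity for all $r_i>0$.

To compute $F$, let $U_1,U_2,U_3$ be the elementary symmetric functions of
$u_i=1/(1+r_i^2)$. Then $4\Phi=(U_2-U_3)W/\Pi$. The rules
$\hat k_i(W/\Pi)=\frac12u_iW/\Pi$ and $\hat k_iu_i=u_i(1-u_i)$ give
\[
16\,\hat e_2\Phi
=\frac W\Pi\sum_{\rm cyc}u_1u_2\big[(2-u_1)(2-u_2)+u_3(u_1+u_2-u_1u_2)\big]
=\frac W\Pi\big[U_2(4-2U_1+U_2-U_3)+6U_3\big].
\]
Three sites on a line have $r=(x,y,x+y)$. With $s^2=x^2+xy+y^2$ and $A=1+s^2$,
\[
W^2=A^2+\Pi^2,\qquad (U_1,U_2,U_3)=\frac{(A^2+2A,\ 2A+1,\ 1)}{W^2},\qquad
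\Phi=\frac1{2\Pi}-\frac\Pi{2W(A+W)}.
\]
The operator $\hat K=-\frac12s\partial_s$ acts along rays of the $(x,y)$ plane,
and it multiplies $1/\Pi$ by $3/2$. Therefore
\begin{equation}\label{F}
F=\frac1{8\Pi}\Big[6-\frac{8A+10}W+\frac{2A(A+1)(2A+1)}{W^3}\Big]
-\hat K(\hat K-1)\frac\Pi{W(A+W)}.
\end{equation}

We can now see why the squared logarithms cancel. Define
\begin{equation}
G_\times=\partial_\tau\sum_{i<l}p(\tau,r_i)\,p(\tau,r_l)\Big|_{\tau=1},
\qquad G_2=G_\triangle-G_\times .
\end{equation}
Both terms of $G_2$ have a simple pole at $x=0$, which on summation would
produce a second logarithm. At $x=0$ we have $W=A$, and Eq.~(\ref{F}) gives
$\Pi F=y^4/[4(1+y^2)^2]$. So
\begin{equation}\label{residue}
\Pi G_\triangle\big|_{x=0}=2\pi^{3/2}\int_{\cal C}\frac{d\alpha}{2\pi i}\,
\frac{\alpha e^\alpha}{(\alpha+y^{-2})^2}=\pi f'(1/y).
\end{equation}
On the other hand,
$\Pi\sum_{i<l}p(\tau,r_i)p(\tau,r_l)=\sum_{\rm cyc}r_3f(\tau/r_1)f(\tau/r_2)$
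equals $\pi yf(\tau/y)$ at $x=0$. Thus $\Pi G_\times$ has the same value
(\ref{residue}), and ${\cal N}=\Pi G_2$ vanishes on both axes.

This implies that $G_2$ obeys Eq.~(\ref{bound}). By symmetry we may take
$x\le y$. The functions $f(1/r)$ and $(1+\alpha r^2)^{-1/2}$,
$\alpha\in{\cal C}$, are smooth on $[0,\infty)$ with $n$th derivatives
$O((1+r)^{-1-n})$. The constants grow at most as powers of $|\alpha|$, which
$e^\alpha$ absorbs. By Eqs.~(\ref{Phi}) and (\ref{hankel}), ${\cal N}$ is
therefore smooth on the closed quadrant, and it is $O(1/(1+x))$ together with
each of its derivatives. As ${\cal N}(0,y)=0$, the quotient ${\cal N}/x$ and
its gradient are $O((1+x)^{-2})$. Division by $y(x+y)$ gives
Eq.~(\ref{bound}) for $y\ge1$. At the origin, $\Pi F=O(s^4)$ by Eq.~(\ref{F}),
and $\Pi G_\times$ vanishes to all orders. Hence ${\cal N}/(xy)$ is smooth and
$O(s^2)$, and division by $x+y$ gives Eq.~(\ref{bound}) for $y\le1$.

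To assemble $L_2$, put $X_o=\sum_{a\ne o}p(\tau,|a-o|)$ and let a bar denote
the average over $o$. Taking the logarithm of $P_N$ subtracts
$\frac12(\overline X)^2=\frac12\overline{X^2}-\frac12{\rm Var}\,X$ from its
$g^2$ coefficient. There are $(N-x-y)_+$ triples with gaps $x,y$. Both $q$ and
the products of two $p$'s vanish at $\tau=0$ and are homogeneous of degree $-2$
in $(\tau,x,y)$. Consequently
\begin{equation}\label{L2}
L_2=S_{G_2}+\sum_r\Big(1-\frac rN\Big)_+\frac{4-f(\tau/r)^2}{r^2}
+\frac12{\rm Var}\,X .
\end{equation}

The last two terms affect neither (i) nor (ii). The sum is bounded. So is the
variance, because $|p|\le C/r$ gives
\[
\Big|X_o-2\sum_{r\le N}p(\tau,r)\Big|\le C\Big(1+\ln\frac No+\ln\frac N{N+1-o}\Big).
\]
At fixed $\tau$ we have $p=O(r^{-2})$, so the variance tends to zero as
$N\to\infty$. The derivative $\tau\partial_\tau$ of the remaining sum tends to
zero as $\tau\to\infty$, by dominated convergence. At $\tau=\infty$ we have
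$X_o=-\frac\pi2({\cal H}_{o-1}+{\cal H}_{N-o})$, with
${\cal H}_n=\sum_{r\le n}1/r$. By the usual sums of harmonic numbers,
${\cal H}_{o-1}$ has variance $1-{\cal H}_N/N$ and covariance
$1-\sum_{r\le N}r^{-2}$ with ${\cal H}_{N-o}$. Both terms thus change by
$O(N^{-2}\ln N)$ when $N$ increases by one. This proves (i) and (ii) for $m=2$,
with $\gamma_2=-\iint G_2$.

It remains to evaluate this integral. We integrate its two parts over the wedge
$\delta<x/y<1/\delta$ and let $\delta\to0$. For $G_\times$, put
$(x,y)=(z,1-z)/\tau$. The integrand becomes a $\tau$ derivative, and
$p(\infty,r)=-\pi/(2r)$ gives
\begin{equation}
\iint G_\times=\frac{\pi^2}2\int\frac{dz}{z(1-z)}=\pi^2\ln\frac1\delta .
\end{equation}
Along a ray, $F$ is analytic for ${\rm Re}\,s>0$ and is
$O(\min(|s|,|s|^{-4}))$ for $|\arg s|\le3\pi/8$. We may therefore rotate and
rescale the radial variable in Eq.~(\ref{hankel}), which produces a factor
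$1/\alpha$. The contour integral becomes $1/\Gamma(\frac12)$, so
$\iint G_\triangle=8\pi\iint F$. The last term of Eq.~(\ref{F}) drops out,
since $s(\hat K-1)\Psi=-\frac12\partial_s(s^2\Psi)$ and here
$\Psi=O(\min(s^3,s^{-3}))$.

For the first term use the polar coordinates
$(x,y)=\frac{2s}{\sqrt3}(\sin\frac\theta3,\sin\frac{\pi-\theta}3)$,
$0<\theta<\pi$. Then
\[
\Pi=\frac{2s^3\sin\theta}{3\sqrt3},\qquad
\frac{dx\,dy}\Pi=\frac{ds\,d\theta}{s^2\sin\theta},\qquad
\int_{\rm wedge}\frac{d\theta}{\sin\theta}=2\Lambda+o(1),\quad
\Lambda=\ln\frac4{3\sqrt3\,\delta}.
\]
The substitution $\cot\theta$ gives the first of the following integrals, and
differentiation in $A$ at fixed $\Pi$ gives the second:
\begin{equation}\label{angle}
\int_0^\pi\!\Big(\frac1W-\frac1A\Big)\frac{d\theta}{\sin\theta}=\frac2A\ln\frac AZ,
\qquad
\int_0^\pi\!\Big(\frac1{W^3}-\frac1{A^3}\Big)\frac{d\theta}{\sin\theta}
=\frac2{A^3}\Big(\ln\frac AZ-\frac{4s^6}{27Z^2}\Big).
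\end{equation}
Here $Z$ is the value of $W$ at $\theta=\pi/2$. The radial integrals are
elementary because its square factorizes:
\begin{equation}\label{Z}
Z^2=A^2+\tfrac4{27}s^6=\big(1+\tfrac13s^2\big)^2\big(1+\tfrac43s^2\big).
\end{equation}
At $W=A$ the bracket in Eq.~(\ref{F}) equals $2s^4/A^2$, which contributes
$\pi^2\Lambda+o(1)$ to $8\pi\iint F$. The integrands in Eq.~(\ref{angle}) have
a fixed sign, so monotone convergence applies to the rest. We find
\begin{gather}
\gamma_2=\pi^2\ln\frac{3\sqrt3}4+2\pi(Y_1+Y_2),\label{g2}\\
Y_1=\int_0^\infty\!\frac{ds}{s^2}\Big(4+\frac4A-\frac2{A^2}\Big)\ln\frac AZ,\qquad
Y_2=\int_0^\infty\!\frac{8s^4(s^2+2)(2s^2+3)\,ds}{(s^2+1)^2(s^2+3)^2(4s^2+3)}.\nonumber
\end{gather}

The weight of the logarithm in $Y_1$ is $6/s^2-1/A+(s/A)'$. The integrals of
$\ln(1+a^2s^2)$ against $1/s^2$, $1/A$ and $(s/A)'$ are $\pi a$,
$\pi\ln(1+a)$ and $-\pi a/(1+a)$. By Eq.~(\ref{Z}) we need them at
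$a=1,\ 1/\sqrt3,\ 2/\sqrt3$, with coefficients $1,-1,-\frac12$. This gives
\begin{equation}
Y_1=\pi\Big(7-\frac{9\sqrt3}2\Big)-Y_0,\qquad
Y_0\equiv\int_0^\infty\!\frac{ds}A\ln\frac AZ
=\pi\Big[\frac{\ln2}2+\frac{3\ln3}4-\ln(2+\sqrt3)\Big].
\end{equation}
Partial fractions give
\begin{equation}
Y_2=\int_0^\infty\!ds\,\Big[\frac{20/3}{s^2+3/4}+\frac{16/3}{s^2+3}
-\frac6{(s^2+3)^2}-\frac8A-\frac2{A^2}\Big]
=\pi\Big(\frac{53}{6\sqrt3}-\frac92\Big).
\end{equation}
Equation (\ref{g2}) now reduces to Eq.~(\ref{gamma}), and the proof of
(i)--(iii) is complete. In terms of $b$, the expansion of the exponents begins
\begin{equation}\label{d2}
d_2=1-\mu=\frac{\pi b}{\sqrt2}
+\frac{(\pi b)^2}4\Big[10-\frac{56}{3\sqrt3}-\ln4+4\ln\frac{2+\sqrt3}2\Big]+\dots,
\end{equation}
where the second term is approximately $0.08294\,(\pi b)^2$.

In Ref.~\cite{KOYC} the last term in the bracket appears as $\pi I$, with a
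triple integral $I=0.7942604725\ldots$ whose analytic evaluation was left open.
The two formulas agree because
\begin{equation}\label{I}
I\equiv\Big(\frac2\pi\Big)^3\int_{[0,\pi/2]^3}
\frac{d\varphi_1\,d\varphi_2\,d\varphi_3}
{(\cos\varphi_1+\cos\varphi_2)(\cos\varphi_1+\cos\varphi_2+\cos\varphi_3)}
=\frac4\pi\ln\frac{2+\sqrt3}2 .
\end{equation}
To prove this, let $\chi(x)={\rm sgn}(x)/\sqrt{1+x^2}$. For $k>0$, rotation of
the contour to the imaginary axis shows that
\[
M(k)\equiv\frac2\pi\int_0^\infty\chi(x)\sin kx\,dx
=\frac2\pi\int_0^{\pi/2}e^{-k\cos\varphi}\,d\varphi .
\]
The second form gives $I=\int_0^\infty dk\,M(k)^2\int_0^kM$, and the first
gives $\int_0^kM=\frac2\pi\int_0^\infty\chi(y)(1-\cos ky)\,dy/y$. Apply
Plancherel's theorem, and then split the $x$ axis at $-y$ and $0$:
\[
\frac{\pi^2}2I
=\int_0^\infty\!dy\,\frac{\chi(y)}y\int_{-\infty}^\infty\!dx\,\chi(x)[\chi(x)-\chi(x+y)]
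=\iint_{x,y>0}\Big[\frac{2\chi(x)^2\chi(y)}y-\frac1W\Big(\frac2y-\frac1{x+y}\Big)\Big].
\]
The last integrand is positive, so we may again use the wedge. Its first term
gives $\pi\ln(2/\delta)+o(1)$. After symmetrization in $x$ and $y$ the
subtracted term is $s^2/(\Pi W)$, which gives $\pi\Lambda+2Y_0+o(1)$ by
Eq.~(\ref{angle}). The difference tends to $2\pi\ln[(2+\sqrt3)/2]$, which
proves Eq.~(\ref{I}).

To conclude, Chalker's ansatz holds for the first two coefficients of the
small-$b$ expansion of the unitary lattice ensemble (\ref{model}) at the band
center. The squared logarithms cancel because the three-site term factorizes
when two of the sites are close, Eq.~(\ref{residue}). The spatial and dynamical
exponents agree because at each order both equal $-\int G_m$. The value found
with the $\epsilon$ regulator in Refs.~\cite{KOYC,KOY} is therefore that of the
lattice model itself, and it has the closed form (\ref{d2}). Higher orders, and
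the power laws at fixed $b>0$, are not addressed by this argument.

\end{document}
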